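# Sharp Bounds on the Best-to-Worst Gap under Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When both a winner and its baseline are picked from $M$ noisy, unbiased scores, the reported gap can be inflated by the expected range of the noise. We determine the worst case for independent noise of total variance $V$. It is $\sqrt{\frac43(1-4^{1-M})\,V}$ for every $M$. Up to scale and relabelling exactly one law attains it: fair signs of amplitudes $1,\frac12,\frac14,\dots$ together with one noiseless alternative. The constant increases to $2/\sqrt3$, whereas the i.i.d. constant tends to $1$ and the best earlier bound tends to $\sqrt2$. The range thus differs from the maximum, whose independent and i.i.d. constants have the same limit. We also find the sharp dimension-free constant under a $p$-th moment budget, for every $1<p<\infty$, and show that an excess over $1$ persists only if one alternative carries a fixed share of the variance.

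## 1 Introduction

**The Problem.** A comparison of $M$ alternatives is often summarized by a difference: the best method against the weakest baseline, or the most responsive subgroup against the least. Both ends are then chosen from the data. If the scores have independent errors $Z_i$, the worst-case bias of such a difference is set by
$$
\sup\ \frac{\mathbb E[\max_i Z_i-\min_i Z_i]}{\sqrt{\sum_i \operatorname{Var} Z_i}}\qquad\text{over independent mean-zero } Z_1,\dots,Z_M .
$$

**What Is Known.** Viakhirev, Borodin and Mkrtchian (2026), cited below as VBM, solve the problem for the maximum alone. Their constant is $\sqrt{(M-1)/(2M)}$, attained by a cascade of increasingly skewed two-point laws. For the range, Plackett (1947) found the i.i.d. constant, which tends to $1$. Under arbitrary dependence the constant is $\sqrt2$ (Arnold and Groeneveld, 1979). We know of no sharp result for independent variables with different laws.

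**The Gap.** Can the same independent noise be bad for the winner and for the loser? Applying VBM's theorem to $Z$ and to $-Z$ bounds the ratio by $\sqrt{2(M-1)/M}$. But the maximum favours right-skewed laws and the minimum favours left-skewed ones, and adding the two bounds ignores this conflict. In fact the sum is already valid for uncorrelated noise, so it gains nothing from independence.

**Contributions.**

1. **The exact constant** (main result, Theorem 1). It is $\sqrt{\frac43(1-4^{1-M})}$, and the extremal law is unique.
2. **All moments** (Theorem 2). With $\sum_i\mathbb E|Z_i|^p$ in place of $V$, the best constant valid for all $M$ is $(1-2^{-r})^{-1/r}$, where $1/p+1/r=1$.
3. **No dominant alternative** (Theorem 3). If every alternative's share of the variance tends to zero, the constant returns to the i.i.d. limit $1$. The proof also confirms VBM's conjecture that every extremal law for the maximum has a deterministic arm.

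**Method Summary.** As in VBM, we pass to two-point laws and remove the amplitudes by Cauchy–Schwarz. For the maximum, the arms can then be treated one by one in order of their upper values. For the range there are two unrelated orders, one by upper values and one by lower values. An identity reduces the problem to bounding the probability that the winner of one experiment is the loser of an independent repetition. We bound that probability by an induction covering every pair of orders.

## 2 Setup and the Transfer Lemma

There are $M\ge2$ alternatives, or *arms*, with true values $\mu_i$ and scores $\hat a_i=\mu_i+Z_i$, where $\mathbb EZ_i=0$. Write
$$
\sigma_i^2=\operatorname{Var}Z_i,\qquad V=\sum_i\sigma_i^2,\qquad R=\max_iZ_i-\min_iZ_i,\qquad \Delta=\max_i\mu_i-\min_i\mu_i .
$$
Variances are finite except possibly in Theorem 2. The $\varepsilon_i$ denote independent fair signs.

**Lemma 1 (transfer).** *For any data-dependent pair of arms $(I,J)$,*
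$$
\bigl|\mathbb E[\hat a_I-\hat a_J]-\mathbb E[\mu_I-\mu_J]\bigr|\le\mathbb ER .
$$
*If $I$ has the highest score and $J$ the lowest, then also $\mathbb E[\mu_I-\mu_J]\le\Delta\le\mathbb E[\hat a_I-\hat a_J]$.*

The first claim holds because $|Z_I-Z_J|\le R$. The second follows from $\mu_I-\mu_J\le\Delta$ and from Jensen's inequality, since the range is convex.

## 3 Main Results

Put $C_M=\frac43(1-4^{1-M})=1+\frac14+\dots+4^{2-M}$.

**Theorem 1 (independent noise; main result).** *For independent mean-zero $Z_1,\dots,Z_M$,*
$$
\mathbb ER\le\sqrt{C_M}\,\sqrt V .
$$
*If $V>0$, equality holds if and only if, after relabelling and multiplication by a positive constant, $Z$ has the law of*
$$
\bigl(\varepsilon_1,\ \tfrac12\varepsilon_2,\ \dots,\ 2^{2-M}\varepsilon_{M-1},\ 0\bigr).
$$

We call this the *dyadic law*. Skewed laws come close to it. At $M=3$, take the arms $\xi_1-0.36$, $\,0.36-\xi_2$ and $0$, with $\xi_1,\xi_2$ independent Bernoulli$(0.36)$. They give $(\mathbb ER)^2/V\approx1.239$, against $C_3=1.25$.

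*Proof structure* (Appendix B).

1. For two-point arms, $(\mathbb ER)^2/V$ is at most a polynomial $S$ in the probabilities of the upper atoms.
2. $S$ equals $1+T$ minus nonnegative terms, where $T$ is a corrected winner–loser overlap.
3. Removing one arm at a time gives $T\le C_M-1$.
4. The discarded terms identify the equality case.

**Theorem 2 (all moments).** *Let $1<p<\infty$ and $1/p+1/r=1$. For independent mean-zero $Z_1,\dots,Z_M$ in $L^p$,*
$$
\mathbb ER\le(1-2^{-r})^{-1/r}\Bigl(\sum_i\mathbb E|Z_i|^p\Bigr)^{1/p}.
$$
*For each $M$ some nonzero law attains the fraction $(1-2^{-(M-1)r})^{1/r}$ of this bound. Hence no smaller constant is valid for all $M$.*

For i.i.d. arms with distribution function $F$, we have $\mathbb ER=M\int_0^1F^{-1}(u)\,(u^{M-1}-(1-u)^{M-1})\,du$. Hölder's inequality then bounds the corresponding constant by $(2M/((M-1)r+1))^{1/r}$, which tends to $(2/r)^{1/r}$. Since $2(1-2^{-r})<r$ for $r>1$, the independent and i.i.d. classes stay apart in the limit for every $p$.

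**Theorem 3 (no dominant arm).** *For independent mean-zero $Z_1,\dots,Z_M$,*
$$
\mathbb ER\le\sqrt V+(\sqrt2-1)\max_i\sigma_i .
$$

The coefficient of $\sqrt V$ cannot be lowered, because Plackett's constant tends to $1$.

**Table 1.** Sharp values of $(\mathbb ER)^2/V$ by dependence class.

| class | sharp value | source |
|---|---|---|
| arbitrary | $2$ | Arnold and Groeneveld (1979) |
| pairwise $\operatorname{Cov}\ge0$ | $2(M-1)/M$ | VBM's argument (Appendix E) |
| independent | $\frac43(1-4^{1-M})$ | Theorem 1 |
| i.i.d. | $\frac{2M}{2M-1}\Bigl(1-\binom{2M-2}{M-1}^{-1}\Bigr)$ | Plackett (1947) |

**Table 2.** The corresponding constants $\sup\mathbb ER/\sqrt V$. The $\operatorname{Cov}\ge0$ column is also the best earlier bound for independent noise.

| $M$ | $\operatorname{Cov}\ge0$ | independent | i.i.d. |
|---|---|---|---|
| 2 | 1.000 | 1.000 | 0.816 |
| 3 | 1.155 | 1.118 | 1.000 |
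| 4 | 1.225 | 1.146 | 1.042 |
| 5 | 1.265 | 1.152 | 1.047 |
| 10 | 1.342 | 1.155 | 1.026 |
| $\infty$ | 1.414 | 1.155 | 1.000 |

For $M\ge3$ the four values in Table 1 are strictly ordered, since $2(M-1)/M\ge\frac43>C_M\ge\frac54>2M/(2M-1)$.

## 4 The Bias of a Selected Comparison

Lemma 1 and Theorem 1 give the following.

**Corollary 1.** *Suppose the scores are independent.*

*(a) However the pair $(I,J)$ is selected, the bias of $\hat a_I-\hat a_J$ for $\mu_I-\mu_J$ is at most $\sqrt{C_MV}$ in absolute value.*

*(b) Let $I$ and $J$ be the empirical best and worst. As estimators of $\Delta$, the observed gap is biased upward, and an unbiased re-evaluation of the same pair on fresh data is biased downward. The magnitudes of the two biases sum to at most $\sqrt{C_MV}$.*

*Both bounds are attained by the dyadic law with all $\mu_i$ equal.*

For large $M$, the worst-case bias from selecting the winner alone is about $\sqrt{V/2}$ (VBM). Selecting the baseline as well multiplies it by $\sqrt{8/3}\approx1.63$, where separate bounds would suggest $2$.

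## 5 Related Work

**The Maximum.** The closest work is VBM. We take from it the total-variance formulation, the idea of a transfer lemma, the Cauchy–Schwarz step for two-point arms, and the removal of the arm with the largest upper value. The i.i.d. bound for the maximum is due to Gumbel (1954) and Hartley and David (1954).

**The Range.** Papadatos (2016) gives the tight bound for prescribed individual means and variances under arbitrary dependence. His extremal vectors are in general dependent. Plackett's bound assumes a common law, and Theorem 1 shows that it fails for every $M$ once that assumption is dropped.

**Martingales.** There is a parallel pair of results for a mean-zero martingale, in units of the standard deviation of its last term. The sharp constant is $1$ for the expected maximum (Dubins and Schwarz, 1988) and $\sqrt3$ for the expected diameter (Dubins, Gilat and Meilijson, 2009). Those results concern partial sums, while ours concern the individual variables.

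**Tools.** The decomposition into two-point laws is classical in Skorokhod embedding (Kallenberg, 2002, Ch. 14). The conditional winning probabilities of Appendix D are the reduced forms of auction theory (Border, 1991).

## 6 Limitations

For $p\ne2$, Theorem 2 determines the constant at fixed $M$ only up to a factor that tends to $1$ exponentially fast. We do not claim that the coefficient $\sqrt2-1$ in Theorem 3 is optimal. The tight bound for prescribed individual variances remains open. All constants are worst cases, and we have not measured how closely real evaluations approach them. The proofs have not been machine-checked.

# Appendix

## A Two-Point Arms

### A.1 The Reduction

Let $\nu\neq\delta_0$ be a mean-zero law and $m=\int z^+\,d\nu$. For $v<0<u$, let $\nu_{u,v}=(u\delta_v-v\delta_u)/(u-v)$ be the mean-zero law on $\{u,v\}$. Direct integration gives
$$
\nu=\nu\{0\}\,\delta_0+\frac1m\iint_{v<0<u}(u-v)\,\nu_{u,v}\ \nu(du)\,\nu(dv).
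$$
So we may realize the arms using independent random parameters $\Theta_i=(h_i,x_i)\in[0,\infty)\times(0,1)$ such that, given $\Theta$,
$$
Z_i=h_i(\xi_i-x_i),\qquad \xi_i\sim\text{Bernoulli}(x_i)\text{ independent}. \tag{1}
$$
The law $\delta_0$ corresponds to $h_i=0$, with $x_i=\frac12$, say.

Suppose $\mathbb ER\le c\,(\sum_i\mathbb E|Z_i|^p)^{1/p}$ holds for all arms of the form (1). Conditioning on $\Theta$ and applying Jensen's inequality to the concave function $z^{1/p}$ extends it to all independent mean-zero arms.

### A.2 Notation

Put $q_i=1-x_i$ and $t_i=x_iq_i$. Arm $i$ is *up*, with value $h_iq_i$, or *down*, with value $-h_ix_i$. Its variance is $h_i^2t_i$. Let $<_+$ list the arms by decreasing $h_iq_i$, and let $<_-$ list them by decreasing $h_ix_i$. Ties are broken arbitrarily.

More generally, a *system* $\Gamma$ is a finite set with numbers $x_i\in(0,1)$ and two arbitrary linear orders $<_+$ and $<_-$. Define
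$$
a_i=\prod_{j<_+i}q_j,\qquad b_i=\prod_{j<_-i}x_j,\qquad A_i=x_ia_i,\qquad B_i=q_ib_i,
$$
$$
Q=\prod_iq_i,\qquad X=\prod_ix_i,\qquad W=QX=\prod_it_i,\qquad K=\sum_iA_iB_i .
$$
Thus $A_i$ is the probability that $i$ is the $<_+$-first up arm, and $B_i$ is the probability that it is the $<_-$-first down arm. We call $K$ the *overlap*.

A subset $H\subseteq\Gamma$ is a system with the inherited data, and $K(H)$, $X(H)$ and so on are computed within $H$. The empty system has $K=0$ and $Q=X=1$. *Reflection* exchanges $x_i$ with $q_i$ and $<_+$ with $<_-$.

For every $r>0$, telescoping gives
$$
\sum_i(1-q_i^r)\,a_i^r=1-Q^r,\qquad\sum_i(1-x_i^r)\,b_i^r=1-X^r. \tag{2}
$$

### A.3 The Exact Formula

Let $k$ be the $<_-$-last arm and $l$ the $<_+$-last arm, so that $b_k=X/x_k$ and $a_l=Q/q_l$. Put
$$
\alpha_i=a_i-\mathbf 1_{i=k}\,Q/q_k,\qquad\beta_i=b_i-\mathbf 1_{i=l}\,X/x_l .
$$
Then $0\le\alpha_i\le a_i$ and $0\le\beta_i\le b_i$.

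The maximum is attained at the $<_+$-first up arm, or at $k$ if all arms are down. Call this arm $I$. We have $\mathbb P(I=i\mid\xi_i=1)=a_i$ and $\mathbb P(I=i\mid\xi_i=0)=\mathbf 1_{i=k}\,Q/q_k$. Hence $\mathbb E[Z_i\mathbf 1_{I=i}]=h_it_i\alpha_i$. Reflection handles the minimum, and so
$$
\mathbb ER=\sum_ih_it_i(\alpha_i+\beta_i). \tag{3}
$$

## B Theorem 1 (Independent Noise)

For $n\ge0$ let $s_n=(1-4^{-n})/3$. Then $C_M=1+s_{M-2}$, and for $n\ge1$,
$$
4s_n=1+s_{n-1},\qquad s_n=s_{n-1}+4^{-n}.
$$

### B.1 Step 1: Reduction to the Overlap

By (3) and Cauchy–Schwarz,
$$
(\mathbb ER)^2\le V\cdot S,\qquad S:=\sum_it_i(\alpha_i+\beta_i)^2. \tag{4}
$$
Let $P_i=A_i+Q\,\mathbf 1_{i=k}$ and $N_i=B_i+X\,\mathbf 1_{i=l}$ be the probabilities that arm $i$ wins and loses. For a nonempty system set
$$
T=K-W\Bigl(1+\frac1{x_k}+\frac1{q_l}\Bigr).
$$
This quantity is invariant under reflection.

**Lemma 2.**
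$$
S=1+T-\tfrac12\sum_i(P_i-N_i)^2-Qx_k\alpha_k-Xq_l\beta_l-W\,\mathbf 1_{k\ne l}.
$$

*Proof.* Since $1-q_i^2=2t_i+x_i^2$, identity (2) with $r=2$ gives $\sum_it_ia_i^2=\frac12(1-Q^2-\sum_iA_i^2)$. We also have
$$
t_k\alpha_k^2=t_ka_k^2-2A_kQ+Q^2x_k/q_k,\qquad P_k^2=A_k^2+2A_kQ+Q^2 .
$$
Therefore
$$
\sum_it_i\alpha_i^2=\tfrac12\Bigl(1-\sum_iP_i^2\Bigr)-Qx_k\alpha_k .
$$
Adding the reflected identity and the cross terms yields
$$
S=1-\tfrac12\sum_i(P_i-N_i)^2-Qx_k\alpha_k-Xq_l\beta_l+\sum_i(2t_i\alpha_i\beta_i-P_iN_i).
$$
In the last sum, each $i\notin\{k,l\}$ contributes $A_iB_i$.

Suppose $k\ne l$. Then $t_k\alpha_k\beta_k=A_kB_k-W$ and $P_kN_k=A_kB_k+Wq_k/x_k$. So $k$ contributes $A_kB_k-W(1+1/x_k)$. Likewise $l$ contributes $A_lB_l-W(1+1/q_l)$. The last sum is $T-W$.

Suppose $k=l$. Then $\alpha_k=\beta_k=0$, $A_kB_k=W$, and $P_kN_k=W/t_k=W(1/x_k+1/q_k)$. The last sum is $T$. ∎

In particular $S\le1+T$. Steps 2 to 5 prove that $T\le s_{M-2}$ for every system of size $M$.

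### B.2 Step 2: Two Estimates of the Overlap

**Lemma 3.** *In any system, put $\delta=1-X$. Then*

*(a) $K\le\frac14+\frac{\delta}{10}$;*

*(b) $K\le\delta-\frac45\delta^2$ whenever $\delta\le\frac58$.*

*Proof.* (a) Since $t_i\le\frac14$, we have $(1-q_i^2)(1-x_i^2)=t_i(2+t_i)\ge9t_i^2$. By Cauchy–Schwarz and (2),
$$
K=\sum_it_ia_ib_i\le\tfrac13\sqrt{(1-Q^2)(1-X^2)}\le\tfrac13\sqrt{1-X^2}.
$$
Cauchy–Schwarz also gives $\sqrt{1-X^2}+0.3X\le\sqrt{1.09}<1.05$. Hence $K\le0.35-0.1X$, which is (a).

(b) For $\frac12\le\delta\le\frac58$, use (a) together with
$$
\delta-\tfrac45\delta^2-\bigl(\tfrac14+\tfrac\delta{10}\bigr)=\tfrac45\bigl(\delta-\tfrac12\bigr)\bigl(\tfrac58-\delta\bigr)\ge0 .
$$
Now let $\delta\le\frac12$. The empty system is trivial, so let $e$ be the $<_+$-first arm and put $q=q_e$. Then $q\le\delta$, $A_e=1-q$, $B_e\le q$, and $A_j\le q$ for $j\ne e$. Also $\sum_jB_j=\delta$ by (2). Hence
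$$
K\le(1-q)B_e+q(\delta-B_e)\le q(1+\delta-2q).
$$

If $\delta\le\frac13$, the right side increases in $q$ on $[0,\delta]$, so $K\le\delta-\delta^2$.

If $\frac13\le\delta\le\frac12$, maximizing over $q$ gives $K\le(1+\delta)^2/8$. This convex function lies below the concave function $\delta-\frac45\delta^2$ at both endpoints, as $\frac29<\frac{11}{45}$ and $\frac9{32}<\frac3{10}$. It therefore lies below it on the whole interval. ∎

### B.3 Step 3: Removing One Arm

Let $e$ be the $<_+$-first arm of $\Gamma$. Put $\Gamma'=\Gamma\setminus\{e\}$ and $H=\{j:j<_-e\}$. Then
$$
K(\Gamma)\le t_e\bigl(X(H)+K(\Gamma')\bigr)+q_e^2\,K(H). \tag{5}
$$
To see this, consider the terms of $K(\Gamma)$.

- The term of $e$ is $t_eX(H)$.
- The term of $j\in\Gamma'\setminus H$ is $t_e$ times its term in $K(\Gamma')$.
- The term of $j\in H$ is $q_e=t_e+q_e^2$ times its term in $K(\Gamma')$. The latter is at most its term in $K(H)$, because deleting arms can only increase $a_j$ and $b_j$.

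The next lemma controls the right side of (5).

**Lemma 4.** *Let $n\ge1$, and let $H$ be a system with $|H|\le n$ and $K(H)\le s_n$. For $x\in(0,1)$ and $q=1-x$,*
$$
xq\bigl(X(H)+s_{n-1}\bigr)+q^2K(H)\le s_n .
$$
*If equality holds and $x=qX(H)$, then $H$ is empty and $x=\frac12$.*

*Proof.* Put $c=4s_n\in[1,\frac43)$ and $\delta=1-X(H)$, so that $X(H)+s_{n-1}=c-\delta$. The right side minus the left side equals
$$
\tfrac c4(x-q)^2+xq\delta-q^2K(H). \tag{6}
$$
If $\delta\ge c/2$, then (6) is at least $\frac c4\bigl((x-q)^2+2xq-q^2\bigr)=\frac c4x^2>0$.

Let $\delta<c/2$. We claim that $K(H)\le\delta-\delta^2/c$.

- If $n=1$, then $c=1$ and $H$ has at most one arm, so this is an equality.
- If $n\ge2$ and $\delta\le\frac58$, it follows from Lemma 3(b), since $c\ge\frac54$.
- If $n\ge2$ and $\delta>\frac58$, Lemma 3(a) gives $K(H)\le\delta/2\le\delta-\delta^2/c$.

Substituting the claim shows that (6) is at least
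$$
\frac1c\Bigl(\frac c2(x-q)+q\delta\Bigr)^2\ge0 .
$$
If $x=qX(H)$, then $x-q=-q\delta$ and the bracket equals $q\delta(1-c/2)$. This vanishes only if $\delta=0$. In that case $H$ is empty and $x=q$. ∎

### B.4 Step 4: The First Induction

**Proposition 1.** *Every system of size $m\ge1$ satisfies $K-W\le s_{m-1}$ and $K\le s_m$. If $K-W=s_{m-1}$ and $A_i=B_i$ for all $i$, then the two orders coincide and every $x_i=\frac12$.*

*Proof.* The second inequality follows from the first, because $W\le4^{-m}$. For $m=1$ we have $K=W$, and $A_1=B_1$ means $x_1=\frac12$.

Let $m\ge2$, and take $e$, $\Gamma'$ and $H$ as in Step 3. By induction, $K(H)\le s_{m-1}$ and $K(\Gamma')-W(\Gamma')\le s_{m-2}$. Since $W=t_eW(\Gamma')$, inequality (5) and Lemma 4 with $n=m-1$ give
$$
K-W\le t_e\bigl(X(H)+s_{m-2}\bigr)+q_e^2K(H)\le s_{m-1}.
$$

Suppose equality holds and $A_i=B_i$ for all $i$. Then $K(\Gamma')-W(\Gamma')=s_{m-2}$, and equality holds in Lemma 4. The condition $A_e=B_e$ reads $x_e=q_eX(H)$. So $e$ is first in both orders and $x_e=\frac12$. Deleting $e$ doubles every other $A_j$ and $B_j$, and the induction hypothesis applies to $\Gamma'$. ∎

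### B.5 Step 5: The Second Induction

**Proposition 2.** *Every system of size $M\ge2$ satisfies $T\le s_{M-2}$.*

*Proof.* We use induction on $M$. Only Case 2 uses the induction hypothesis, and it does not occur at $M=2$.

**Case 1: $k=l$.** Let $D=\Gamma\setminus\{k\}$. Since $k$ is last in both orders, $K=K(D)+W$. Also $W(1/x_k+1/q_k)=W(D)$. By Proposition 1,
$$
T=K(D)-W(D)\le s_{M-2}. \tag{7}
$$

**Case 2: $k\ne l$, and either $k$ is not $<_+$-first or $l$ is not $<_-$-first.** After reflecting if necessary, the $<_+$-first arm $e$ differs from $k$. It also differs from $l$, which is $<_+$-last. So $M\ge3$, and $\Gamma'$ has the same last arms $k$ and $l$. By (5),
$$
T(\Gamma)\le t_e\bigl(X(H)+T(\Gamma')\bigr)+q_e^2K(H).
$$
Here $T(\Gamma')\le s_{M-3}$ by induction. The set $H$ contains neither $e$ nor $k$, so $|H|\le M-2$, and $K(H)\le s_{M-2}$ by Proposition 1. Lemma 4 with $n=M-2$ finishes this case.

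**Case 3: $k\ne l$, with $k$ first in $<_+$ and $l$ first in $<_-$.** Let $D=\Gamma\setminus\{k,l\}$, $x=x_k$ and $y=q_l$. Put
$$
\kappa=X(D)\bigl(1-Q(D)\bigr),\qquad\kappa'=Q(D)\bigl(1-X(D)\bigr).
$$
From the definitions,
$$
K=(1-x)(1-y)\bigl(K(D)+xX(D)+yQ(D)\bigr),\qquad W=xy(1-x)(1-y)\,W(D).
$$
Therefore
$$
T\le K-\frac Wx-\frac Wy=(1-x)(1-y)\bigl(K(D)+x\kappa+y\kappa'\bigr).
$$

If $M=2$, then $\kappa=\kappa'=0$. If $M\ge3$, then $s_{M-2}\ge\frac14$, while
$$
\kappa\kappa'=X(D)\bigl(1-X(D)\bigr)\,Q(D)\bigl(1-Q(D)\bigr)\le\tfrac1{16}.
$$
Reflection exchanges $\kappa$ and $\kappa'$, so in either case we may assume $\kappa'\le s_{M-2}$.

Proposition 1, applied to $D\cup\{k\}$, gives
$$
(1-x)\bigl(K(D)+x\kappa\bigr)=K(D\cup\{k\})-W(D\cup\{k\})\le s_{M-2}.
$$
Hence $T\le(1-y)(s_{M-2}+y\,s_{M-2})\le s_{M-2}$. ∎

Inequality (4), Lemma 2 and Proposition 2 give $(\mathbb ER)^2\le C_MV$ for two-point arms. Appendix A.1 extends this to all independent mean-zero arms.

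### B.6 Step 6: Attainment and Uniqueness

**Attainment.** Let $u_1\ge\dots\ge u_{M-1}\ge0$ and $Z=(u_1\varepsilon_1,\dots,u_{M-1}\varepsilon_{M-1},0)$. Arm $i<M$ is the first arm with a positive sign with probability $2^{-i}$. By symmetry,
$$
\mathbb ER=2\,\mathbb E\max_iZ_i=\sum_{i<M}2^{1-i}u_i. \tag{8}
$$
With $u_i=2^{1-i}$ we get $\mathbb ER=V=C_M$, which is equality in Theorem 1.

**Uniqueness for two-point arms.** Equality with $V>0$ forces $S=C_M$. By Lemma 2 and Proposition 2, and because $W>0$, we must have $k=l$, $T=s_{M-2}$, and $P_i=N_i$ for all $i$.

For $i\ne k$, the numbers $P_i$ and $N_i$ are the $A_i$ and $B_i$ of $D=\Gamma\setminus\{k\}$. By (7) and Proposition 1, the two orders coincide on $D$, and $x_i=\frac12$ there. So the $i$-th arm of $D$ has $\alpha_i+\beta_i=2^{2-i}$, while $\alpha_k+\beta_k=0$. Equality in (4) makes $h_i$ proportional to $\alpha_i+\beta_i$. This is the dyadic law.

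**Uniqueness in general.** With $\Theta$ as in Appendix A.1 and $V(\Theta)=\sum_ih_i^2t_i$,
$$
\mathbb ER\le\sqrt{C_M}\ \mathbb E\sqrt{V(\Theta)}\le\sqrt{C_MV}.
$$
Equality on the right makes $V(\Theta)$ almost surely constant. Its summands are independent, so each is almost surely constant, and $h_i^2t_i=\sigma_i^2$.

Equality on the left makes the conditional law almost surely dyadic, up to scale and relabelling. Each arm is then conditionally distributed as $\sigma_i\varepsilon_i$. The conditional law thus does not depend on $\Theta$, and $Z$ itself is dyadic. ∎

## C Theorem 2 (All Moments)

Put $\theta=p-1=1/(r-1)$ and
$$
\varphi(x)=\frac{1-(1-x)^r}{2(1-2^{-r})}.
$$

### C.1 A One-Variable Inequality

**Lemma 5.** *For $x\in(0,1)$ and $q=1-x$,*
$$
\varphi(x)^{-\theta}+\varphi(q)^{-\theta}\le x^{-\theta}+q^{-\theta}.
$$

*Proof.* Assume $x\le q$. On $(0,1)$ define the increasing functions
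$$
G(z)=\int_0^1\bigl(v+(1-v)z\bigr)^{r-1}dv=\frac{1-z^r}{r(1-z)},\qquad g(z)=\frac{G(z)}{G(1/2)}.
$$
Then $\varphi(x)=xg(q)$ and $\varphi(q)=qg(x)$. After multiplication by $(xq)^\theta$, the claim becomes
$$
\Bigl(\frac q{g(q)}\Bigr)^\theta+\Bigl(\frac x{g(x)}\Bigr)^\theta\le q^\theta+x^\theta. \tag{9}
$$

**Case $p\ge2$.** Here $\theta\ge1$ and $1<r\le2$. For each $v$, the function
$$
F_v(z)=z^{2-r}\Bigl(\frac z{v+(1-v)z}\Bigr)^{r-1}
$$
is a weighted geometric mean of two concave nondecreasing functions. So it is concave and nondecreasing. By Cauchy–Schwarz,
$$
\frac z{G(z)}=\Bigl(\int_0^1\frac{dv}{F_v(z)}\Bigr)^{-1}=\inf\Bigl\{\int_0^1w(v)^2F_v(z)\,dv:\ \int_0^1w=1\Bigr\}.
$$
Hence $\psi(z)=z/g(z)$ is concave and nondecreasing, with $\psi(\frac12)=\frac12$. It follows that $\psi(x)\le1-\psi(q)$. Since $g(q)\ge1$, we also have $\frac12\le\psi(q)\le q$. The function $z^\theta+(1-z)^\theta$ is nondecreasing on $[\frac12,1]$, and (9) follows.

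**Case $p\le2$.** Here $\theta\le1$ and $r-1\ge1$. The function $g^\theta$ is convex, because it is a multiple of the $L^{r-1}(dv)$ norm of a function affine in $z$. At $z=\frac12$ it has value $1$ and derivative
$$
\lambda=\theta\Bigl(2-\frac{2r}{2^r-1}\Bigr)\in[0,2\theta].
$$
With $\eta=q-\frac12$, convexity gives $g(q)^\theta\ge1+\lambda\eta$ and $g(x)^\theta\ge1-\lambda\eta>0$. So the right side of (9) minus the left side is at least
$$
\lambda\eta\Bigl(\frac{q^\theta}{1+\lambda\eta}-\frac{x^\theta}{1-\lambda\eta}\Bigr).
$$
The function $L(z)=\log\frac{1+z}{1-z}$ is increasing and convex on $[0,1)$, with $L(0)=0$. Thus
$$
L(\lambda\eta)\le L(2\theta\eta)\le\theta L(2\eta)=\theta\log(q/x),
$$
and the bracket is nonnegative. ∎

### C.2 The Bound and Its Sharpness

By Appendix A.1 it suffices to treat two-point arms. For these, $\|Z_i\|_p=h_it_i(x_i^{-\theta}+q_i^{-\theta})^{1/p}$. Since $p/r=\theta$, Hölder's inequality gives
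$$
a_i+b_i\le\bigl(\varphi(x_i)^{-\theta}+\varphi(q_i)^{-\theta}\bigr)^{1/p}\bigl(\varphi(x_i)a_i^r+\varphi(q_i)b_i^r\bigr)^{1/r}.
$$
By (3) and Lemma 5,
$$
\mathbb ER\le\sum_ih_it_i(a_i+b_i)\le\sum_i\|Z_i\|_p\bigl(\varphi(x_i)a_i^r+\varphi(q_i)b_i^r\bigr)^{1/r}.
$$
By (2),
$$
\sum_i\bigl(\varphi(x_i)a_i^r+\varphi(q_i)b_i^r\bigr)=\frac{2-Q^r-X^r}{2(1-2^{-r})}\le\frac1{1-2^{-r}}.
$$
A second use of Hölder's inequality proves the bound.

For sharpness, take $u_i=2^{-(i-1)(r-1)}$ in (8). Both $\mathbb ER$ and $\sum_i\mathbb E|Z_i|^p$ then equal $(1-2^{-(M-1)r})/(1-2^{-r})$. This gives the stated fraction of the bound. ∎

## D Theorem 3 (No Dominant Arm)

Here we work with general laws. Write $Z_i=F_i^{-1}(U_i)$, where $F_i^{-1}$ is the quantile function of arm $i$ and the $U_i$ are independent uniforms. Rank the arms lexicographically by $(Z_i,U_i)$, so that ties have probability zero.

Let $f_i(u)$ and $g_i(u)$ be the probabilities that arm $i$ is top and bottom, respectively, given $U_i=u$. Put $P_i=\int_0^1f_i$ and $N_i=\int_0^1g_i$. Variances of $f_i$ and $g_i$ refer to the uniform law.

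**Step 1 (doubling).** Add an independent copy of every arm. Given $U_i=u$, the original arm $i$ is top among all $2M$ arms with probability $uf_i(u)^2$. By symmetry the top arm is an original with probability $\frac12$, so
$$
\sum_i\int_0^1uf_i(u)^2\,du=\tfrac12 .
$$
Since $f_i$ is nonnegative and nondecreasing,
$$
P_i^2=2\iint_{u<v}f_i(u)f_i(v)\,du\,dv\ge2\int_0^1(1-u)f_i(u)^2\,du. \tag{10}
$$
Together these give $\sum_i\int f_i^2\le\frac12+\frac12\sum_iP_i^2$, that is,
$$
\sum_i\bigl(\operatorname{Var}f_i+\tfrac12P_i^2\bigr)\le\tfrac12. \tag{11}
$$
Reversing the ranking gives the same inequality for $g_i$ and $N_i$.

**Step 2 (combining the two ends).** Define $y_i,\pi_i\ge0$ by
$$
y_i^2=\operatorname{Var}f_i+\operatorname{Var}g_i+\tfrac12(P_i^2+N_i^2),\qquad\pi_i=\tfrac12(P_i+N_i).
$$
Then $\sum_iy_i^2\le1$, $\sum_i\pi_i=1$ and $\pi_i\le y_i$. Because $\int f_ig_i\ge0$,
$$
\operatorname{Var}(f_i-g_i)\le\operatorname{Var}f_i+\operatorname{Var}g_i+2P_iN_i\le y_i^2+\pi_i^2\le\bigl(y_i+(\sqrt2-1)\pi_i\bigr)^2 .
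$$
Therefore
$$
\mathbb ER=\sum_i\operatorname{Cov}\bigl(Z_i,(f_i-g_i)(U_i)\bigr)\le\sum_i\sigma_i\bigl(y_i+(\sqrt2-1)\pi_i\bigr)\le\sqrt V+(\sqrt2-1)\max_i\sigma_i .\qquad∎
$$

*Remark (VBM's conjecture).* We have $\mathbb E\max_iZ_i=\sum_i\operatorname{Cov}(Z_i,f_i(U_i))$ and $\sum_iP_i^2\ge1/M$. So (11) and Cauchy–Schwarz recover VBM's bound $\sqrt{(M-1)V/(2M)}$.

Equality with $V>0$ requires $Z_i=\gamma\,(f_i(U_i)-P_i)$ for a common $\gamma>0$, and equality in (10) for each $i$. The latter says that $f_i(u)(f_i(v)-f_i(u))=0$ for almost all $u<v$. Suppose no arm is deterministic. Then no $f_i$ is almost everywhere constant, so each vanishes on a set of positive measure. With positive probability every $U_i$ lies in the zero set of $f_i$. On that event almost surely no arm is top, which is impossible. Hence every extremal law for the maximum has a deterministic arm.

## E Nonnegatively Correlated Noise

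The second row of Table 1 follows from the argument of VBM's Corollary 1b. Let $\bar Z$ be the average of the $Z_i$. Pointwise, $R^2\le2\sum_i(Z_i-\bar Z)^2$. If all covariances are nonnegative, then $\mathbb E\bar Z^2\ge V/M^2$, and so
$$
(\mathbb ER)^2\le2\bigl(V-M\,\mathbb E\bar Z^2\bigr)\le\frac{2(M-1)}M\,V .
$$
For equality, choose an ordered pair of distinct arms uniformly. Give them the values $1$ and $-1$, and give the other arms $0$. Then add to all arms a common independent mean-zero shock of variance $2/(M(M-1))$. The resulting arms are uncorrelated, with $R=2$ and $V=2M/(M-1)$.
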